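# The Price of Two-Sided Mappings for Lossless Gradient Sparsification Is a Square

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer gradient is a sum of outer products of output gradients and input activations. Kim et al. (2024) make it more compressible by a two-sided rotation $G\mapsto Q^\top GP$, followed by Top-$k$. We ask how much the two-sided form gives up against an arbitrary lossless mapping when the two factors are independent. The loss is a square, in two senses. First, if some linear isometry lets Top-$k$ retain a fraction $\rho$ of the energy, then some two-sided rotation retains $c\rho^2$ with the same $k$. Here $c$ is an absolute constant and the exponent is optimal. This holds for arbitrary distributions of the factors, and for every batch size when the activations are normalized. Second, for a single-sample gradient, $k^2$ entries under a two-sided mapping with zero padding achieve at most twice the best error possible with $k$ entries. This exponent is also optimal. We construct independent factors in $\mathbb R^m$ whose product becomes exactly $(2m-1)$-sparse under a reflection $G\mapsto G-2\Pi G\Pi$, while every two-sided mapping needs $\Omega(m^2)$ entries to retain 98% of the energy.

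## 1. Introduction

Uplink communication is a major cost in federated learning (FL). A common remedy is Top-$k$ sparsification, in which a client sends only the $k$ largest entries of its update (Stich et al., 2018). How much of the update survives depends on the basis in which it is written.

Kim et al. (2024) choose this basis from the structure of backpropagation. On one sample, the gradient of a linear layer is $za^\top$, where $z$ is the output gradient and $a$ is the input activation. They rotate each factor to its principal components, which maps a gradient $G$ to $Q^\top GP$. The mapping is lossless, and it substantially improves Top-$k$ in their experiments.

**Motivation.** Their convergence analysis uses only that the mapping is linear and preserves norms. Two-sided rotations are a very small part of that class. Still, they look like the natural choice for an outer product, and most of all when $z$ and $a$ are independent, as in the usual Kronecker model of a layer (Martens & Grosse, 2015). This leads to the following question:

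*If the two factors of a gradient are independent, can a lossless mapping gain anything by transforming them jointly, and how much?*

**Goal & Overview.** We compare the best two-sided mapping with the best linear isometry. Both may depend on the full distribution of the factors, so any gap is due to the two-sided form itself. We make no Gaussian or spectral assumption.

**Main Contribution.** We determine the worst-case gap in both parameters of Top-$k$.

- **Retained energy.** At a fixed budget, a fraction $\rho$ can fall to order $\rho^2$ and no further (Theorems 4.2 and 4.3). The guarantee is independent of the layer widths, the budget and the batch size.
- **Number of entries.** At high accuracy, a budget $k$ can grow to order $k^2$ and no further (Theorem 4.4). The mapping that achieves this saving uses two matrix multiplications, as does $Q^\top GP$.

The main difficulty is the energy guarantee, which must control all isometries of the matrix space using information about each factor alone. We show that a factor that is hard to compress in every basis has a semidefinite certificate of this fact. We then combine the certificates of the two factors.

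## 2. Preliminaries

### 2.1. Layer Gradients

Let $z\in\mathbb R^n$ and $a\in\mathbb R^m$ be random vectors taking finitely many values, scaled so that $\mathbb E\|z\|^2=\mathbb E\|a\|^2=1$. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. The gradient on a batch of size $B$ is
$$G=\sum_{b=1}^B z_ba_b^\top,$$
where the pairs $(z_b,a_b)$ are independent copies of $(z,a)$. We write $\Sigma_z=\mathbb E zz^\top$ and $\Sigma_a=\mathbb E aa^\top$.

### 2.2. Mapping and Compression

For any array $x$, let $\|x\|_{(k)}$ be the Euclidean norm of its $k$ entries of largest magnitude. This is a norm.

**Definition 2.1 (Retained energy).** A *mapping* is a linear isometry $\varphi$ from $\mathbb R^{n\times m}$ into some $\mathbb R^D$. Its retained energy is
$$\rho_k(\varphi)=\frac{\mathbb E\|\varphi(G)\|_{(k)}^2}{\mathbb E\|G\|^2}.$$

Thus $1-\rho_k(\varphi)$ is the relative mean squared error of Top-$k$ on the mapped gradient.

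**Definition 2.2 (Two-sided mappings).** A mapping is *two-sided* if $\varphi(G)=Q^\top GP$ with $QQ^\top=I_n$ and $PP^\top=I_m$. It is a *two-sided rotation* if $Q$ and $P$ are square.

Rectangular $Q$ and $P$ amount to padding $G$ with zero rows and columns before rotating it. We write
$$\rho_k^{\rm rot}\le\rho_k^{\rm two}\le\rho_k^{\rm all}$$
for the suprema of $\rho_k(\varphi)$ over two-sided rotations, two-sided mappings and all mappings. The mapping of Kim et al. (2024) is the two-sided rotation that diagonalizes $\Sigma_z$ and $\Sigma_a$. We call it the *SVD mapping*.

## 3. Proposed Mappings

### 3.1. A Reflection That Cancels the Dense Part

Suppose each factor is a spike plus a dense vector. Their product has a dense-by-dense part, which fills the whole matrix. A joint mapping can remove this part exactly.

**Proposition 3.1.** *Let $\Pi_1,\Pi_2$ be orthogonal projections, let $t=\sqrt2-1$, and put $M_i=I-(1-t)\Pi_i$. Then*
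$$\psi(G)=G-2\Pi_1G\Pi_2$$
*is orthogonal and is its own inverse. For every matrix $H$,*
$$\psi(M_1HM_2)=H-(1-t)(\Pi_1H+H\Pi_2).\tag{1}$$

*Proof.* The map $G\mapsto\Pi_1G\Pi_2$ is an orthogonal projection, so $\psi$ is a reflection. Since $\Pi_iM_i=t\Pi_i$, expanding the left side of (1) gives the right side plus $\big((1-t)^2-2t^2\big)\Pi_1H\Pi_2$. This term vanishes because $1-t=\sqrt2\,t$. ∎

For $H=e_ie_j^\top$, the right side of (1) is supported on row $i$ and column $j$.

**Remark (General dictionaries).** The effect is not limited to these matrices. Let $D_1,D_2$ be any square matrices with singular values in $[t,1]$. Write $D_i^\top D_i=I-(1-t^2)C_i$, so that $0\preceq C_i\preceq I$, and set
$$\Pi_i=\begin{pmatrix}C_i&(C_i-C_i^2)^{1/2}\\(C_i-C_i^2)^{1/2}&I-C_i\end{pmatrix},\qquad V_i=M_i\begin{pmatrix}I\\0\end{pmatrix}D_i^{-1}.$$
Then $\Pi_i$ is a projection and the upper left block of $M_i^2$ is $D_i^\top D_i$, so $V_i$ is an isometry. By (1), the mapping $G\mapsto\psi(V_1GV_2^\top)$ sends $(D_1x)(D_2y)^\top$ to a matrix supported on $\|x\|_0$ rows and $\|y\|_0$ columns.

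### 3.2. Column-Dependent Rotations

A second joint mapping writes each column of $G$ in its own orthonormal basis. Every column of $za^\top$ is a multiple of $z$. This mapping therefore tries several bases for $z$ at once, and Top-$k$ selects the columns whose basis fits the sample.

## 4. Compression Analysis

**Assumption 4.1.** The factors $z$ and $a$ are independent.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let Assumption 4.1 hold, and suppose that either $B=1$ or $\|a\|$ is constant. Then, for every $k\ge1$,*
$$\rho_k^{\rm rot}\ \ge\ c\,\big(\rho_k^{\rm all}\big)^2.$$

The proof is in Appendix A.1. The guarantee uses square orthogonal $Q,P$ and the same budget $k$, while the competitor may be any isometry. The factors need not be centered. The column-dependent rotations of Section 3.2 show that the exponent cannot be lowered.

**Theorem 4.3.** *Let $B=1$. For all integers $k,K\ge1$ and all $\varepsilon>0$, there are independent unit vectors $z,a$ and an orthogonal map $\varphi$ of $\mathbb R^{n\times m}$ such that*
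$$\rho_k(\varphi)\ge\frac1K\qquad\text{and}\qquad\rho_k^{\rm two}\le\frac{1+\varepsilon}{K^2}.$$

The proof is in Appendix A.2. By Theorem 4.2, a gradient that is exactly $k$-sparse under some mapping keeps a constant share of its energy under a two-sided rotation. Keeping nearly all of it can cost far more.

**Theorem 4.4.**

*(a) Under Assumption 4.1 with $B=1$, we have $\rho^{\rm two}_{k^2}\ge(\rho_k^{\rm all})^2$. In particular,*
$$1-\rho^{\rm two}_{k^2}\le2\big(1-\rho_k^{\rm all}\big).$$

*(b) For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that the following holds for all large $m$. There are independent, identically distributed $z,a\in\mathbb R^m$ and an orthogonal projection $\Pi$ such that, for every batch size $B$,*

- *the matrix $G-2\Pi G\Pi$ always has at most $B(2m-1)$ nonzero entries;*
- *$1-\rho_k^{\rm two}\ge17-12\sqrt2-\varepsilon$ for all $k\le c_\varepsilon m^2$.*

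The proof is in Appendix A.3. The constant $17-12\sqrt2$ is about $0.0294$. For a layer with $d=m^2$ parameters and a fixed batch size, the reflection transmits the gradient exactly with $O(\sqrt d)$ entries. Every two-sided mapping needs $\Omega(d)$ entries to bring the squared error below 2%.

## 5. Related Works

**Bases for gradient compression.** The SVD mapping uses the eigenbasis of the Kronecker-factored curvature approximation (Martens & Grosse, 2015; George et al., 2018). Kim et al. (2024) demonstrate its benefit for sparsification empirically. We are not aware of an earlier distribution-free comparison between two-sided and unrestricted mappings under Top-$k$.

**Gaussian vectors.** Mallat & Zeitouni (2011) conjectured that the covariance eigenbasis is optimal for Top-$k$ approximation of a Gaussian vector. Litvak & Tikhomirov (2018) proved this up to a constant factor in the error. Gao et al. (2026) proved it up to a factor $1+O(k^{-1/2})$ in the retained energy. Hence two-sided rotations are nearly optimal for a centered Gaussian matrix with Kronecker covariance. Theorems 4.3 and 4.4 show that both conclusions fail for outer products of independent factors, although their second moments are also Kronecker products. Our certificates extend the threshold relaxation used by Gao et al. to arbitrary distributions.

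**Frames and bases.** Kotowski & Oszmaniec (2025) use the solution of the Kadison–Singer problem to show that general quantum measurements have only a constant advantage over projective ones in state discrimination. Lemma A.1 is a rounding result in the same spirit, with added budget constraints. Its step (5) is a special case of noncommutative Rosenthal-type estimates (Junge & Xu, 2008), and we prove it directly.

**Savings under tensor products.** Terhal & Horodecki (2000) and Yue & Chitambar (2019) showed that the Schmidt number and the coherence number are not multiplicative. The coherence number is the closest precedent for Theorem 4.4(b). In our language, it counts nonzero coefficients per basis vector in an exact representation, whereas Top-$k$ counts them per sample and allows error. Alman (2021) found related savings in linear circuits for Kronecker powers. Both of our mappings have familiar quantum counterparts: $\psi$ is a controlled-$Z$ gate, and choosing a basis from side information underlies the locking effect of DiVincenzo et al. (2004).

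## 6. Further Studies

**Dependent factors.** Assumption 4.1 cannot be removed. Take the vector $z$ of Appendix A.2, drawn from $K$ bases of coherence $\mu$, and let $a=e_l$ record the index $l$ of its basis. With $B=1$, a column-dependent rotation makes $G$ exactly 1-sparse. Any $k$ entries lie in at most $k$ rows, so (8) gives $\rho_k^{\rm two}\le1/K+2\sqrt{k\mu}$. This can be arbitrarily small.

**Limitations.** The rotation in Theorem 4.2 need not be the SVD mapping. We give no efficient procedure for finding it, and our constant $c$ is very small. Theorem 4.4(a) uses padding and $B=1$, and we do not know whether padding can be avoided. All results concern the compression of one gradient and do not analyze an error-feedback buffer.

## 7. Conclusion

Independence of the two factors of a gradient does not make it optimal to transform them separately. It does bound the loss. In the worst case, a two-sided mapping squares the retained energy at a fixed budget, and squares the budget at high accuracy. Both losses are attained against simple orthogonal mappings.

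## A. Appendix

We repeatedly use the following facts. If $QQ^\top=I_n$, the columns of $Q$ satisfy $\sum_\alpha q_\alpha q_\alpha^\top=I_n$. Hence $\|q_\alpha\|\le1$ and $\sum_\alpha q_\alpha^\top Xq_\alpha=\operatorname{tr}X$ for every matrix $X$. The same applies to the coordinate functionals of any isometry.

### A.1. Proof of Theorem 4.2

Let $x\in\mathbb R^n$ be a finitely supported random vector with independent copies $x_1,\dots,x_B$. For a linear map $T$, define the *pooled* energy
$$\pi_s^B(T;x)=\frac1B\,\mathbb E\big\|(Tx_1,\dots,Tx_B)\big\|_{(s)}^2,\qquad \pi_s^B(x)=\max_{T\in O(n)}\pi_s^B(T;x).$$
Here the $B$ samples share a budget of $s$ entries.

A *certificate* for $x$ is a pair $(S,\tau)$, where $S\succeq0$ and $\tau\ge0$ is a function of $x$, such that
$$\mathbb E\big(\langle u,x\rangle^2-\tau\|u\|^2\big)_+\le u^\top Su\qquad\text{for all }u\in\mathbb R^n.\tag{2}$$

We begin with two lemmas. The first shows that small pooled energy gives a small certificate.

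**Lemma A.1.** *For all integers $s,B\ge1$, there is a certificate $(S,\theta+\lambda)$ for $x$, with $\theta\ge0$ constant and $\lambda=\lambda(x)\ge0$, such that*
$$\operatorname{tr}S+\frac{s\theta}{B}+s\,\mathbb E\lambda\le18\,\pi_s^B(x).$$

*Proof.* Write $\pi=\pi_s^B(x)$.

*Duality.* Condition (2) is equivalent to $\mathbb E[xx^\top1_A]\preceq S+\mathbb E[\tau1_A]I$ for every subset $A$ of the support of $x$, including the empty set. Minimizing $\operatorname{tr}S+s\theta/B+s\mathbb E\lambda$ under these constraints is a strictly feasible semidefinite program with compact sublevel sets. Its minimum is therefore attained and equals the attained maximum of the dual.

The dual maximizes $\sum_A\mathbb E[x^\top X_Ax\,1_A]$ over matrices $X_A\succeq0$, subject to
$$\sum_AX_A=I,\qquad \sum_A(\operatorname{tr}X_A)1_A\le s\ \text{ pointwise},\qquad B\sum_A(\operatorname{tr}X_A)\Pr(A)\le s.$$
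Diagonalizing an optimal solution gives finitely many weights $c_i\in(0,1]$, unit vectors $u_i$ and sets $A_i$ with
$$\sum_ic_iu_iu_i^\top=I,\qquad\sum_ic_i1_{A_i}\le s,\qquad B\sum_ic_i\Pr(A_i)\le s.\tag{3}$$
The optimal value is $\sum_ic_i\gamma_i$, where $h_i(x)=\langle u_i,x\rangle1_{A_i}(x)$ and $\gamma_i=\mathbb Eh_i^2$.

If an array $H$ has at most $N\ge1$ nonzero entries, then every array $Z$ of the same shape satisfies
$$\langle Z,H\rangle\le\|Z\|_{(s)}\Big(1+\frac{N-1}s\Big)^{1/2}\|H\|,\tag{4}$$
because $\|Z\|_{(N)}^2\le\lceil N/s\rceil\|Z\|_{(s)}^2$.

*Indices with $B\Pr(A_i)>s$.* Take an orthogonal $T$ with $u_i$ as a row. Let $H$ have entries $h_i(x_b)$ in that row and zeros elsewhere. Apply (4) with $Z=(Tx_b)_b$ and $N=\sum_b1_{A_i}(x_b)$, then take expectations and use Cauchy–Schwarz:
$$B\gamma_i\le(B\pi)^{1/2}\Big(B\gamma_i\big(1+B\Pr(A_i)/s\big)\Big)^{1/2}.$$
Thus $\gamma_i\le2\pi B\Pr(A_i)/s$. By (3), these indices contribute at most $2\pi$ in total.

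*The remaining indices.* From now on, $i$ ranges over indices with $B\Pr(A_i)\le s$. Let $\gamma=\sum_ic_i\gamma_i$. It suffices to show that $\gamma\le16\pi$.

Put $y_i=\mathbb E[h_i(x)x]$, so that $\langle u_i,y_i\rangle=\gamma_i$. Draw independent $\xi_i\sim{\rm Bernoulli}(c_i)$, independently of the samples. Let $Y$ have the rows $y_i^\top$ with $\xi_i=1$, and put
$$R=(Y^\top Y)^{1/2},\qquad R_i=\big(Y^\top Y-\xi_iy_iy_i^\top\big)^{1/2}.$$
We claim that
$$\gamma\le\sqrt2\,\mathbb E\operatorname{tr}R.\tag{5}$$

With $R^+$ the pseudoinverse, we have $\sum_i\xi_iy_i^\top R^+y_i=\operatorname{tr}R$. The square root is operator monotone, so $R_i\preceq R$. Hence $R_i^{1/2}R^+R_i^{1/2}\preceq I$ and $\operatorname{tr}(R^+R_i^2)\le\operatorname{tr}R_i$. It follows that
$$u_i^\top(R-R_i)u_i\le\operatorname{tr}(R-R_i)\le\operatorname{tr}\big(R^+(R^2-R_i^2)\big)=\xi_iy_i^\top R^+y_i.$$
The matrix $R_i$ is independent of $\xi_i$. Using $R_i\preceq R$ again, together with (3),
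$$\mathbb E\sum_i\xi_iu_i^\top Ru_i\le\sum_ic_iu_i^\top(\mathbb ER_i)u_i+\mathbb E\operatorname{tr}R\le2\,\mathbb E\operatorname{tr}R.$$
When $\xi_i=1$, the vector $y_i$ lies in the range of $R$, so $\gamma_i\le(u_i^\top Ru_i)^{1/2}(y_i^\top R^+y_i)^{1/2}$. Since $\gamma=\mathbb E\sum_i\xi_i\gamma_i$, Cauchy–Schwarz proves (5).

Now let $T=YR^+$. This is a contraction with $r=\sum_i\xi_i$ rows, and $\langle T,Y\rangle=\operatorname{tr}R$. Every $n\times n$ contraction is a convex combination of orthogonal matrices, and $\pi_s^B(\cdot\,;x)$ is convex. Splitting the rows of $T$ into groups of at most $n$ therefore gives $\pi_s^B(T;x)\le\lceil r/n\rceil\pi$. Since $\mathbb Er\le n$,
$$\mathbb E\|(Tx_b)_b\|_{(s)}^2\le2B\pi.$$

Let $H_{ib}=h_i(x_b)$ for the selected rows, and let $N=\sum_{i,b}\xi_i1_{A_i}(x_b)$. Given $\xi_i=1$ and a value $x_b\in A_i$, the conditional mean of $N-1$ is at most
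$$\sum_{j\ne i}c_j1_{A_j}(x_b)+B\Pr(A_i)+B\sum_{j\ne i}c_j\Pr(A_j)\le3s.$$
Thus $\mathbb E\big[(1+(N-1)/s)\|H\|^2\big]\le4B\gamma$. By (4) and Cauchy–Schwarz,
$$B\,\mathbb E\operatorname{tr}R=\mathbb E\big\langle(Tx_b)_b,H\big\rangle\le B\sqrt{8\pi\gamma}.$$
Together with (5), this gives $\gamma\le16\pi$. ∎

The second lemma combines the certificates of independent factors.

**Lemma A.2.** *Let $z,a$ be independent, with certificates $(S_1,\tau_1)$ and $(S_2,\tau_2)$, and put $\sigma_i=\operatorname{tr}S_i$. For every mapping $\varphi$, the coordinates of $g=\varphi(za^\top)$ satisfy*
$$\sum_\alpha\mathbb E\big(|g_\alpha|-\sqrt{\tau_1\tau_2}\big)_+^2\le3(\sigma_1+\sigma_2+\sigma_1\sigma_2).$$

*Proof.* Write $g_\alpha=z^\top F_\alpha a$. Since $\varphi$ is an isometry, $\|F_\alpha\|\le1$, and for symmetric $X,X'$,
$$\sum_\alpha\operatorname{tr}(F_\alpha^\top XF_\alpha X')=\operatorname{tr}X\operatorname{tr}X'.\tag{6}$$

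Fix $F=F_\alpha$ and put $v=F^\top z$. Let $(p_j)$ be an orthonormal eigenbasis of $\Sigma_a+S_2$. Define $v'$ by clipping each coordinate $\langle v,p_j\rangle=\langle Fp_j,z\rangle$ to magnitude at most $\sqrt{\tau_1}\|Fp_j\|$, and put $v''=v-v'$. Then $\|v'\|^2\le\tau_1$.

Since $(|p|-|q|)_+^2\le(p^2-q^2)_+$, the first certificate gives $\mathbb E\langle v'',p_j\rangle^2\le p_j^\top F^\top S_1Fp_j$. Weighting by the eigenvalues,
$$\mathbb E\big[v''^\top(\Sigma_a+S_2)v''\big]\le\operatorname{tr}\big(F^\top S_1F(\Sigma_a+S_2)\big).$$

Next,
$$\big(|g_\alpha|-\sqrt{\tau_1\tau_2}\big)_+\le\big(|\langle v',a\rangle|-\sqrt{\tau_2}\|v'\|\big)_++|\langle v'',a\rangle|.$$
Condition on $z$. By the second certificate, the right side has $L^2$ norm at most
$$\|S_2^{1/2}v'\|+\|\Sigma_a^{1/2}v''\|\le\|S_2^{1/2}v\|+\|S_2^{1/2}v''\|+\|\Sigma_a^{1/2}v''\|.$$
Squaring and averaging over $z$ gives
$$\mathbb E\big(|g_\alpha|-\sqrt{\tau_1\tau_2}\big)_+^2\le3\operatorname{tr}(F^\top\Sigma_zFS_2)+3\operatorname{tr}\big(F^\top S_1F(\Sigma_a+S_2)\big).$$
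Sum over $\alpha$, using (6) and $\operatorname{tr}\Sigma_z=\operatorname{tr}\Sigma_a=1$. ∎

*Proof of Theorem 4.2.* We may assume that $\|a\|=1$. Indeed, when $B=1$, reweighting the law of $a$ by $\|a\|^2$ and then normalizing $a$ leaves every $\rho_k(\varphi)$ unchanged.

Put $\eta=\rho_k^{\rm rot}$ and $\varepsilon=\sqrt\eta>0$. In Steps 1–3 we assume that $z$ and $-z$ have the same law, so that $\mathbb E\|G\|^2=B$. For a mapping $\varphi$, write $g_b=\varphi(z_ba_b^\top)$ and $\pi(\varphi)=\pi_k^B(\varphi;za^\top)$.

**Step 1: from sums to pooled samples.** We show that
$$\pi(\varphi)\le\rho_k(\varphi)\le\pi(\varphi)+4\varepsilon.\tag{7}$$
Multiplying the $g_b$ by independent random signs does not change their law. The $k$ largest entries of $(g_b)_b$ use at most $k$ coordinates $\alpha$, which can be chosen without regard to these signs. Keeping those coordinates of the signed sum and averaging over the signs proves the first inequality.

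For the second, let $v_\alpha=\mathbb Eg_{1\alpha}^2$, and let $J$ index the $k$ largest $v_\alpha$. By Ky Fan's principle, $\sum_{\alpha\in J}v_\alpha$ is at most the sum of the $k$ largest eigenvalues of $\Sigma_z\otimes\Sigma_a$. The SVD mapping retains that amount on $k$ fixed coordinates, so $\sum_{\alpha\in J}v_\alpha\le\eta$. Hence $v_\alpha\le\eta/k$ outside $J$. Since $\sum_\alpha v_\alpha=1$, we get $\sum_{\alpha\notin J}v_\alpha^2\le\eta/k$.

Nonnegative numbers $w_b$ satisfy $(\sum_bw_b-\max_bw_b)^2\le\sum_{b\ne b'}w_bw_{b'}$. Therefore $(\sum_bg_{b\alpha})^2\le\max_bg_{b\alpha}^2+W_\alpha$, where
$$W_\alpha=\Big(\sum_{b\ne b'}g_{b\alpha}^2g_{b'\alpha}^2\Big)^{1/2}+\Big|\sum_{b\ne b'}g_{b\alpha}g_{b'\alpha}\Big|.$$
The $g_b$ are independent and centered, so $(\mathbb EW_\alpha^2)^{1/2}\le(1+\sqrt2)Bv_\alpha$. Splitting the retained coordinates into those in $J$ and those outside it,
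$$B\rho_k(\varphi)\le B\eta+B\pi(\varphi)+\Big(k\sum_{\alpha\notin J}\mathbb EW_\alpha^2\Big)^{1/2}\le B\big(\pi(\varphi)+4\varepsilon\big).$$

**Step 2: product selections.** If $s_1s_2\le k$, then
$$\pi^B_{s_1}(z)\,\pi^1_{s_2}(a)\le\eta.$$
To see this, take optimal rotations $Q^\top$ and $P^\top$ for the two factors. Select the $s_1$ largest entries $(i,b)$ of $(Q^\top z_b)_b$, and pair each with the $s_2$ largest entries of $P^\top a_b$. By independence, the pooled energy of this selection is the product on the left. Now apply the first inequality of (7).

**Step 3: certificates.** We show that $\pi(\varphi)\le468\varepsilon$ for every mapping $\varphi$. We may assume that $18\varepsilon\le1$. Let $s_2$ be the least positive integer with $\pi^1_{s_2}(a)\ge\varepsilon$. We find certificates with $\sigma_1,\sigma_2\le18\varepsilon$ and
$$\frac kB\,\mathbb E\max_b\tau_1(z_b)\tau_2(a_b)\le72\varepsilon.\tag{$*$}$$

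*Case $s_2>k$.* Use $(0,\|z\|^2)$ for $z$. Lemma A.1, with budget $k$ and one sample, gives a certificate for $a$ with $\sigma_2+k\mathbb E\tau_2\le18\varepsilon$. Bounding the maximum by the sum gives $(*)$.

*Case $s_2\le k$.* We first find a certificate for $a$ with the constant threshold $\tau_2=2/s_2$. If $s_2=1$, take $S_2=0$. Otherwise, Lemma A.1 with $s=s_2-1$ and one sample gives $(S,\tau)$ with $\operatorname{tr}S+s\mathbb E\tau\le18\varepsilon$. Put
$$S_2=S+\mathbb E\big[aa^\top1_{\{\tau>1/s\}}\big].$$
Then $(S_2,2/s_2)$ is a certificate, because $1/s\le2/s_2$. Markov's inequality and $\|a\|=1$ give $\sigma_2\le18\varepsilon$.

Now let $s_1=\lfloor k/s_2\rfloor$. Step 2 gives $\pi_{s_1}^B(z)\le\varepsilon$. So Lemma A.1 provides a certificate for $z$ with $\tau_1=\theta+\lambda$ and $\sigma_1+s_1(\theta/B+\mathbb E\lambda)\le18\varepsilon$. Since $k\tau_2\le4s_1$ and $\max_b\tau_1(z_b)\le\theta+\sum_b\lambda(z_b)$, we obtain $(*)$.

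In either case, clip every entry of $g_b$ at magnitude $\sqrt{\tau_1(z_b)\tau_2(a_b)}$. The clipped array has pooled energy at most $72\varepsilon$ by $(*)$. The remainder has total energy at most $162\varepsilon$ per sample by Lemma A.2. The triangle inequality gives $\pi(\varphi)\le2(72+162)\varepsilon=468\varepsilon$. By (7), in the symmetric case,
$$\rho_k^{\rm all}\le500\sqrt{\rho_k^{\rm rot}}.$$

**Step 4: removing symmetry.** Let $\bar G=\mathbb EG$, and let $\mathcal E=\mathbb E\|G\|^2=B+(1-1/B)\|\bar G\|^2$. The matrix $\bar G$ has rank at most one, so a two-sided rotation moves it to a single entry. Hence $\eta\ge\|\bar G\|^2/\mathcal E$. If $\mathcal E>2B$, then $\eta>1/2$ and we are done. Assume that $B\le\mathcal E\le2B$.

Let $\tilde G=\sum_b\zeta_bz_ba_b^\top$ with independent random signs $\zeta_b$. For a mapping $\varphi$, put $|X|_\varphi=(\mathbb E\|\varphi(X)\|_{(k)}^2)^{1/2}$. The standard symmetrization inequalities and Jensen's inequality give
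$$|\tilde G|_\varphi\le2|G-\bar G|_\varphi+|\bar G|_\varphi\le5|G|_\varphi,\qquad|G|_\varphi\le\|\bar G\|+2|\tilde G|_\varphi.$$
By the first bound, the value of $\rho_k^{\rm rot}$ for $\tilde G$ is at most $50\eta$. By the second bound and the symmetric case,
$$\rho_k(\varphi)\le2\eta+8\cdot500\sqrt{50\eta}\le30000\sqrt\eta.\qquad∎$$

### A.2. Proof of Theorem 4.3

**The output gradient.** Choose $K$ orthonormal bases of $\mathbb R^n$ such that vectors from different bases have inner product at most $\mu$ in absolute value. Independent random bases achieve $\mu=O(\sqrt{\log(Kn)/n})$, by concentration on the sphere and a union bound. Let $z$ be uniform on these $Kn$ vectors.

Let $q$ be a column of a matrix $Q$ with $QQ^\top=I$, and let $\tau>0$. The values $\langle q,x\rangle^2$ over the $Kn$ vectors $x$ sum to at most $K$, so at most $K/\tau$ of them exceed $\tau$. By Gershgorin's theorem for the Gram matrix of those vectors, their values sum to at most $(1+\mu K/\tau)\|q\|^2$. Summing over the columns of $Q$ gives $\mathbb E\|Q^\top z\|_{(s)}^2\le s\tau+1/K+\mu/\tau$. Optimizing $\tau$,
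$$\mathbb E\|Q^\top z\|_{(s)}^2\le\frac1K+2\sqrt{s\mu}.\tag{8}$$

**The activation.** Put $r=kK$ and $m=rN$, and split the coordinates into $r$ groups of size $N$. Choose $J_l$ uniformly and independently from group $l$, and set $a=r^{-1/2}\sum_le_{J_l}$.

Let $p_\beta$ be the columns of a matrix $P$ with $PP^\top=I$. Then
$$\langle p_\beta,a\rangle^2\le\frac1r+\frac1r\sum_{l\ne l'}|p_\beta(J_l)\,p_\beta(J_{l'})|.$$
We have $\mathbb Ep_\beta(J_l)^2\le1/N$, and $\sum_\beta p_\beta(j)^2=1$ for each $j$. So for $l\ne l'$,
$$\mathbb E\max_\beta|p_\beta(J_l)\,p_\beta(J_{l'})|\le\Big(\sum_\beta\mathbb Ep_\beta(J_l)^2\ \mathbb Ep_\beta(J_{l'})^2\Big)^{1/2}\le N^{-1/2}.$$
Thus $\mathbb E\|P^\top a\|_{(1)}^2\le1/r+r/\sqrt N$.

**The comparison.** Since $\|xy^\top\|_{(k)}^2\le k\|x\|_{(1)}^2\|y\|_{(1)}^2$, independence gives
$$\rho_k^{\rm two}\le k\Big(\frac1K+2\sqrt\mu\Big)\Big(\frac1r+\frac r{\sqrt N}\Big).$$
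The right side tends to $1/K^2$ as $n,N\to\infty$.

For the joint mapping, assign $k$ groups to each of the $K$ bases. Let $\varphi$ write each column of $G$ in the basis assigned to its group. Whichever basis contains $z$, there are $k$ columns equal to $z/\sqrt r$ that are written in that basis. Each becomes a single entry of size $r^{-1/2}$. Hence $\rho_k(\varphi)\ge k/r=1/K$. ∎

### A.3. Proof of Theorem 4.4

**Part (a).** Fix a mapping $\varphi$. For each nonzero value of $z$, the map $T_z:x\mapsto\varphi(zx^\top)/\|z\|$ is an isometry. By independence, $\rho_k(\varphi)$ is the average of $\mathbb E_a\|T_za\|_{(k)}^2$ with weights $\|z\|^2\Pr(z)$. So some isometry $P^\top$ satisfies $\mathbb E\|P^\top a\|_{(k)}^2\ge\rho_k(\varphi)$. In the same way, some isometry $Q^\top$ satisfies $\mathbb E\|Q^\top z\|_{(k)}^2\ge\rho_k(\varphi)$. The $k^2$ products of the selected entries retain at least $\rho_k(\varphi)^2$. Taking the supremum over $\varphi$ proves (a).

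**Part (b).** Let $t=\sqrt2-1$ and fix a small $\delta>0$. All constants implied by $O(\cdot)$ below are absolute. Write ${\rm tail}_s(x)=\|x\|^2-\|x\|_{(s)}^2$.

*Step 1: the construction.* Let $\Pi$ be a uniformly random projection of rank $\lfloor m/\sqrt2\rfloor$. Put
$$M=I-(1-t)\Pi,\qquad\nu_1=\frac{\operatorname{tr}M}m,\qquad\nu_2=\frac{\operatorname{tr}M^2}m.$$
As $m\to\infty$, we have $\nu_1\to\sqrt2\,t$ and $\nu_2\to t$. Hence $\nu_1^2/\nu_2\to2t=1-t^2$.

We use the standard restricted isometry argument (Baraniuk et al., 2008). For a fixed unit vector $v$, concentration on the sphere gives
$$\Pr\big(|v^\top Mv-\nu_1|>\delta/2\big)\le2e^{-c_0\delta^2m},$$
with $c_0>0$ absolute. Take a $1/4$-net of the unit sphere on each support of size $r$. Together these nets have at most $(9em/r)^r$ points, and each net controls the norm of a symmetric matrix up to a factor of two. So for $r=\lfloor c_1m\rfloor$, with $c_1=c_1(\delta)>0$ small and $m$ large, we can fix $\Pi$ such that
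$$v^\top Mv\le\nu_1+\delta\qquad\text{for all $r$-sparse unit vectors }v.\tag{9}$$

Let $z$ and $a$ be independent and uniform on the $2m$ vectors $\pm Me_j/\sqrt{\nu_2}$. By Proposition 3.1, the reflection sends each $z_ba_b^\top$ to a matrix supported on one row and one column. This proves the first assertion.

*Step 2: one factor.* Let $q$ be a column of any $Q$ with $QQ^\top=I$. For an $r$-sparse unit vector $v$, Cauchy–Schwarz and (9) give $(v^\top Mq)^2\le(\nu_1+\delta)\,q^\top Mq$. Thus
$$\|Mq\|_{(r)}^2\le(\nu_1+\delta)\,q^\top Mq.$$
Mark the $r$ largest entries in each row of $Q^\top M$. Their squares sum to at most $(\nu_1+\delta)\operatorname{tr}M$. Every unmarked entry has square at most $1/r$, because $\|Mq\|\le1$. Averaging over the columns of $Q^\top M$,
$$\mathbb E\|Q^\top z\|_{(s)}^2\le\frac{(\nu_1+\delta)\nu_1+s/r}{\nu_2}.$$
With $s=\lfloor\delta r\rfloor$ and $m$ large, we get $\mathbb E\,{\rm tail}_s(Q^\top z)\ge t^2-O(\delta)$. The same bound holds for $P^\top a$.

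*Step 3: one sample.* Order the entries of two vectors $x,y$ by decreasing magnitude. The $s^2$ largest entries of $xy^\top$ can be chosen so that, with $(i,j)$, they include every $(i',j')$ with $i'\le i$ and $j'\le j$. They then include no entry with both $i>s$ and $j>s$. Hence ${\rm tail}_{s^2}(xy^\top)\ge{\rm tail}_s(x)\,{\rm tail}_s(y)$. By independence, every two-sided mapping $\varphi$ satisfies
$$\mathbb E\,{\rm tail}_{s^2}\big(\varphi(za^\top)\big)\ge t^4-O(\delta).\tag{10}$$

*Step 4: a batch.* Put $g_b=\varphi(z_ba_b^\top)$. With independent random signs $\zeta_b$, the array $y=\sum_b\zeta_bg_b$ has the law of $\varphi(G)$. Condition on the $g_b$, and put $v_\alpha=\sum_bg_{b\alpha}^2$ and $V=\sum_\alpha v_\alpha$. Let $J$ be the complement of the $s^2$ coordinates with the largest $v_\alpha$. Then $\sum_{\alpha\in J}v_\alpha^2\le V^2/s^2$. By Cauchy–Schwarz,
$${\rm tail}_k(y)\ge\sum_{\alpha\in J}y_\alpha^2-\Big(k\sum_{\alpha\in J}y_\alpha^4\Big)^{1/2}.$$
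Since $\mathbb E_\zeta y_\alpha^2=v_\alpha$ and $\mathbb E_\zeta y_\alpha^4\le3v_\alpha^2$, it follows that
$$\mathbb E_\zeta\,{\rm tail}_k(y)\ge\sum_b{\rm tail}_{s^2}(g_b)-\frac{\sqrt{3k}}s\,V.$$
Take expectations and divide by $\mathbb EV=\mathbb E\|G\|^2=B$. By (10), for all $k\le\delta^2s^2$,
$$1-\rho_k(\varphi)\ge t^4-O(\delta).$$
Finally, $t^4=17-12\sqrt2$, and $\delta^2s^2$ is at least a positive multiple of $m^2$ for large $m$. Choosing $\delta$ small in terms of $\varepsilon$ completes the proof. ∎
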